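# Returning and certifying a good point in relatively inexact gradient descent on smooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $N$ steps of gradient descent with relative gradient error $\delta$ and normalized stepsize $h\le \frac{3}{2(1+\delta)}$, the best iterate has worst-case squared gradient norm asymptotic to $\frac1{Nh(1-\delta)}$. The method never sees the true gradients, so it does not know which iterate is best. We ask what can be obtained from the data it does see. First, we show that the optimal rate for a certified bound on the gradient is asymptotic to $\frac{1+\delta}{Nh(1-\delta)^2}$. A new stopping test attains this rate, while the usual test can be nearly four times slower. We then show that, even without a certificate, no deterministic choice of output recovers the best-iterate rate, for any $\delta\in(0,1)$. Every such choice, including averaging and extrapolation, has a rate at least half the certified one, and this fraction tends to one as $\delta\to1$.

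## 1 Introduction

### 1.1 Problem setup

Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-smooth, with attained minimum $f_*$. Given $\delta\in(0,1)$ and $h>0$, relatively inexact gradient descent computes
$$x_{k+1}=x_k-\tfrac hL d_k,\qquad \|d_k-\nabla f(x_k)\|\le\delta\|\nabla f(x_k)\|. \tag{1}$$
Dividing $f$ and $d_k$ by $L$, we take $L=1$. We write $g_k=\nabla f(x_k)$, $f_k=f(x_k)$ and $\Delta=f_0-f_*$.

### 1.2 Best iterates and observable quantities

**The best-iterate rate.** For $h\le\frac3{2(1+\delta)}$, which they call the left regime, Vernimmen and Glineur [1, Theorem 2.3] prove
$$f_k-f_{k+1}\ge h(1-\delta)\|g_{k+1}\|^2. \tag{2}$$
They deduce [1, Theorems 3.1 and 3.2] that the worst case of $\min_{1\le k\le N}\|g_k\|^2/\Delta$ is
$$\sigma_N^{\rm best}=\frac1{Nh(1-\delta)+1/2}.$$

**Which point should be returned?** By (2), a uniformly random iterate achieves this rate asymptotically, in expectation. If exact function values are available, the step with the smallest decrease identifies a point with the same asymptotic guarantee. In dimension one the last iterate is the best.

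In general, however, a deterministic implementation of (1) knows only the vectors $d_k$. The obvious choice minimizes the bound $\|d_k\|^2/(1-\delta)^2$ on $\|g_k\|^2$. For $h<\frac2{1+\delta}$, the descent lemma gives this choice the rate
$$\frac{1+\delta}{Nh(1-\delta)^2}\cdot\frac1{1-h(1+\delta)/2}. \tag{3}$$
We study how much of the gap between (3) and $\sigma_N^{\rm best}$ is unavoidable.

**Previous work.** The closest work is [1], whose one-step tightness conjecture was proved by Zhao [2]. The strongly convex case is treated in [3, 4]. Recent bounds for other methods with relative errors [5, 6] concern objective accuracy and distance to the solution.

Random output is standard in nonconvex stochastic optimization [7], where Drori and Shamir [8] rule out guarantees for fixed functions of the iterates. Chewi, Bubeck and Salim [9] separate deterministic from randomized methods on nonconvex univariate functions. Both results use nonconvexity. Certificates for objective accuracy are developed in [10, 11], and Mei [12] gives tight one-step stationarity bounds for inexact proximal steps. We know of no earlier sharp certified rate for (1), or lower bound for arbitrary outputs of (1) that separates them from the best iterate.

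### 1.3 Contributions

**Type of guarantee.** The *record* of a run is $(x_0,d_0,\dots,d_N)$. A $1$-smooth convex function with a minimizer is *compatible* with the record if the error bound in (1) holds for $k=0,\dots,N$.

An *output rule* maps each record to a point $\hat x\in\mathbb R^n$, which need not be an iterate. A *certified rule* also returns a number $U$ such that $\|\nabla f(\hat x)\|^2\le U$ for every compatible $f$. Rules may depend on $h$, $\delta$ and $N$. Define
$$\sigma_N^{\rm out}=\inf_{\text{output rules}}\ \sup\frac{\|\nabla f(\hat x)\|^2}{\Delta},\qquad 
\sigma_N^{\rm cert}=\inf_{\text{certified rules}}\ \sup\frac U\Delta .$$
The suprema range over dimensions, records and compatible functions with $\Delta>0$. Clearly $\sigma_N^{\rm out}\le\sigma_N^{\rm cert}$.

**Main theorem.** The following statement collects Theorems 2.2, 2.3, 3.2 and 3.3.

**Theorem 1.1.** *Let $\delta\in(0,1)$.*

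*(i) For $0<h\le\frac3{2(1+\delta)}$,*
$$\sigma_N^{\rm cert}=\frac{1+\delta}{Nh(1-\delta)^2}+O(N^{-2}).$$
*An explicit test that stores one vector and one scalar attains this rate.*

*(ii) For every $h>0$,*
$$\liminf_{N\to\infty}N\sigma_N^{\rm out}\ \ge\ \max\Big\{\frac12,\ 1-\sqrt{1-\delta^2}\Big\}\,\frac{1+\delta}{h(1-\delta)^2},$$
*and this lower limit is strictly larger than $\frac1{h(1-\delta)}$.*

In the left regime, the second factor in (3) can therefore be removed, but the extra power of $1-\delta$ cannot. A random iterate beats every deterministic output by a factor that, for $N\to\infty$ and then $\delta\to1$, is asymptotic to $\frac{1+\delta}{1-\delta}$.

### 1.4 Inequalities used in the analysis

Set
$$a=\frac1{1+\delta},\qquad b=\frac1{1-\delta},\qquad c=\frac{a+b}2,\qquad r=\frac{b-a}2 .$$
Note that $c=ab=c^2-r^2$. Expanding the error bound in (1) shows that it is equivalent to each of
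$$\|g_k-cd_k\|\le r\|d_k\|, \tag{4a}$$
$$\|g_k\|^2\le 2c\langle g_k,d_k\rangle-c\|d_k\|^2, \tag{4b}$$
$$2r\langle g_k,d_k\rangle\ge 2ra\|d_k\|^2+\|g_k-ad_k\|^2. \tag{4c}$$
Let $B_k$ denote the ball in (4a). The segment $[ad_k,bd_k]$ is one of its diameters.

Put $z_k=g_{k+1}-g_k$. The smooth convex interpolation inequalities [13] between $x_k$ and $x_{k+1}$ give
$$f_k-f_{k+1}\ge h\langle g_k,d_k\rangle+h\langle z_k,d_k\rangle+\tfrac12\|z_k\|^2, \tag{5}$$
$$0\ge h\langle z_k,d_k\rangle+\|z_k\|^2. \tag{6}$$
Minimizing (5) over $z_k$ and using (4c) yields the estimate behind (3):
$$f_k-f_{k+1}\ge h(a-h/2)\|d_k\|^2. \tag{7}$$

### 1.5 Paper organization

Section 2 constructs the certificate and proves its optimality. Section 3 proves the lower bounds for arbitrary output rules. Section 4 lists what remains open.

## 2 Certifying a small gradient

Throughout Sections 2.1, 2.2 and 2.4, $0<h<2a$.

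### 2.1 A recursive enclosure of the gradient

Each observation confines $g_k$ to a ball, and (6) confines its increment to another ball. We combine these in the manner of set-membership state estimation [14]. The main issue is the weight given to each new observation.

Let $\gamma=c-h/2$, so that $\gamma>r$. Define $t\in(0,1)$, $H$ and $\beta$ by
$$\gamma t^2=h(1-t),\qquad H=\frac h{2t},\qquad \beta=c-H.$$
These definitions imply
$$2(1-t)H=\gamma t,\qquad \beta=\gamma(1-t/2). \tag{8}$$

**Algorithm 1 (certificate computed alongside (1)).** Start with $m_0=d_0$ and $\rho_0=(r+H)\|d_0\|$. For $k=0,1,\dots$, compute
$$\begin{aligned}
U_k&=2c\big(\beta\langle m_k,d_k\rangle+\rho_k\|d_k\|\big)-c\|d_k\|^2,\\
\tilde\rho_k&=\big((1-t)\rho_k^2+tr^2\|d_k\|^2-t(1-t)\|cd_k-\beta m_k\|^2\big)^{1/2},\\
m_{k+1}&=(1-t)m_k+td_k,\qquad \rho_{k+1}=\tilde\rho_k+\tfrac h2\|d_k\|.
\end{aligned}$$

**Theorem 2.1 (Validity).** *For every compatible function, the square roots are real, $\|g_k-\beta m_k\|\le\rho_k$, and $\|g_k\|^2\le U_k$.*

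*Proof.* The enclosure holds for $k=0$ by (4a). Suppose it holds at $k$, and put $n_k=(1-t)\beta m_k+tcd_k$. Then
$$\|g_k-n_k\|^2=(1-t)\|g_k-\beta m_k\|^2+t\|g_k-cd_k\|^2-t(1-t)\|cd_k-\beta m_k\|^2 .$$
Hence $\tilde\rho_k$ is real and $\|g_k-n_k\|\le\tilde\rho_k$.

Inequality (6) says $\|z_k+\frac h2d_k\|\le\frac h2\|d_k\|$. Since $n_k-\frac h2d_k=\beta m_{k+1}$, the triangle inequality gives the enclosure at $k+1$. Finally, bounding $\langle g_k,d_k\rangle$ in (4b) with the enclosure gives $\|g_k\|^2\le U_k$. ∎

### 2.2 Upper bound on the certified rate

**Theorem 2.2 (Rate of the certificate).** *Suppose that*
$$2ac\gamma(\gamma+2r)+b^2(\gamma^2-r^2)\ge 2arb^2. \tag{9}$$
*Then there is $N_0=N_0(h,\delta)$ such that, for all $N>N_0$,*
$$\min_{0\le k<N}U_k\le\frac{1+\delta}{(N-N_0)\,h(1-\delta)^2}\,\Delta .$$
*Condition (9) holds whenever $h\le\frac3{2(1+\delta)}$.*

*Proof.* Write $X_k\simeq Y_k$ if $X_k-Y_k=E_{k+1}-E_k$, where $E_k$ is a linear combination of
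$$\rho_k^2,\qquad\|m_k\|^2,\qquad\|g_k\|^2,\qquad\langle g_k,m_k\rangle$$
with coefficients depending only on $h$ and $\delta$. Write $X_k\preceq Y_k$ if $X_k\le Y_k'$ for some $Y'_k\simeq Y_k$.

Let $v_k=(1-t/2)(d_k-m_k)$. The update of $m_k$ gives
$$\|m_{k+1}\|^2-\|m_k\|^2=\frac{2t}{1-t/2}\big(\langle d_k,v_k\rangle-\|v_k\|^2\big).$$
Thus $\langle d_k,v_k\rangle\simeq\|v_k\|^2$, and for constants $\lambda,\mu$,
$$\|\lambda d_k+\mu v_k\|^2\simeq\lambda^2\|d_k\|^2+\big((\lambda+\mu)^2-\lambda^2\big)\|v_k\|^2. \tag{10}$$
We bound both the certificate and the decrease of $f$ in terms of $\|d_k\|^2$ and $\|v_k\|^2$.

**Step 1: the certificate.** Put $S_k=\rho_k^2/(r+H)$ and $\kappa=r+(1-t)H$. Since $r+H=\kappa+tH$ and $h/2=tH$, Cauchy–Schwarz gives
$$S_{k+1}\le\tilde\rho_k^2/\kappa+tH\|d_k\|^2 .$$
We have $(1-t)(r+H)=\kappa-tr$ and, by (8), $\beta m_k=\beta d_k-\gamma v_k$. Multiplying by $\kappa/t$ therefore yields
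$$rS_k+\frac\kappa t(S_{k+1}-S_k)\le(r^2+\kappa H)\|d_k\|^2-(1-t)\|Hd_k+\gamma v_k\|^2. \tag{11}$$
By (8), $(1-t)(2H+\gamma)=\gamma$. So (10) turns (11) into
$$S_k\preceq(r+H)\|d_k\|^2-\frac{\gamma^2}r\|v_k\|^2 .$$
In the definition of $U_k$, use
$$2\rho_k\|d_k\|\le S_k+(r+H)\|d_k\|^2,\qquad \beta\langle m_k,d_k\rangle\simeq\beta\|d_k\|^2-\gamma\|v_k\|^2 .$$
As $\beta+r+H=b$ and $c(2b-1)=b^2$, we obtain
$$U_k\preceq b^2\|d_k\|^2-c\gamma\Big(2+\frac\gamma r\Big)\|v_k\|^2. \tag{12}$$

**Step 2: the decrease.** Add (5), (6) and (4c) with the nonnegative multipliers $2r/h$, $(\gamma-r)/h$ and $1$. This gives
$$\frac{2r}h(f_k-f_{k+1})\ge2ra\|d_k\|^2+J_k,$$
where
$$J_k=\|g_k-ad_k\|^2+(\gamma+r)\langle z_k,d_k\rangle+\frac\gamma h\|z_k\|^2.$$
Let $y_k=(g_k-(1-t)g_{k+1})/t$ and $T_k=\langle g_k,m_k\rangle$. Using $\gamma/h=(1-t)/t^2$ and $td_k=m_{k+1}-(1-t)m_k$, direct expansion gives
$$\begin{aligned}
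\|g_k\|^2+\tfrac\gamma h\|z_k\|^2&=\|y_k\|^2+\tfrac{1-t}t\big(\|g_{k+1}\|^2-\|g_k\|^2\big),\\
\langle g_k,d_k\rangle&=\langle y_k,m_{k+1}\rangle+\tfrac{1-t}t(T_{k+1}-T_k),\\
\langle g_{k+1},d_k\rangle&=\langle y_k,m_k\rangle+\tfrac1t(T_{k+1}-T_k).
\end{aligned}$$
With $q_k=am_{k+1}+\frac{\gamma+r}2(m_{k+1}-m_k)$, it follows that
$$J_k\simeq\|y_k-q_k\|^2+a^2\|d_k\|^2-\|q_k\|^2 .$$
Here $q_k=ad_k+\mu v_k$, where $a+\mu=(c+\gamma)t/(2-t)$. Since $h=2(c-\gamma)$,
$$\frac{t^2}{(2-t)^2}=\frac h{h+4\gamma}=\frac{c-\gamma}{c+\gamma},$$
and so $(a+\mu)^2=c^2-\gamma^2$. Applying (10) and discarding $\|y_k-q_k\|^2$ gives
$$a\|d_k\|^2-\frac{c^2-\gamma^2-a^2}{2r}\|v_k\|^2\preceq\frac{f_k-f_{k+1}}h. \tag{13}$$

**Step 3: comparison.** Because $c^2-a^2=r^2+2ar$, condition (9) is equivalent to
$$\frac a{b^2}\,c\gamma\Big(2+\frac\gamma r\Big)\ge\frac{c^2-\gamma^2-a^2}{2r}.$$
Writing $D_k=f_k-f_{k+1}$, we conclude from (12) and (13) that
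$$D_k\ge\frac{ha}{b^2}U_k+E_{k+1}-E_k \tag{14}$$
for some $E_k$ of the form above.

The left side of (9) increases with $\gamma$. At $h=3a/2$, that is $\gamma=r+a/4$, it exceeds the right side by $a^2(36r^2+14ar+3a^2)/16$. Hence (9) holds throughout the left regime.

**Step 4: summation.** The boundary terms in (14) may be of order $\Delta$, so we sum with weights that vanish at both ends.

Let $\theta=1-tr/\kappa\in(1-t,1)$. By (11) and the update of $m_k$, both $S_k$ and $\|m_k\|^2$ satisfy a recursion $X_{k+1}\le\theta X_k+O(\|d_k\|^2)$, with $X_0=O(\|d_0\|^2)$. Also $\|g_k\|\le b\|d_k\|$. Together with (7), this gives $C=C(h,\delta)$ such that
$$|E_k|\le C\sum_{j=0}^k\theta^{k-j}D_j\qquad(0\le k<N).$$

Choose $\zeta>1$ so close to $1$ that $\theta\zeta<1$ and $C(\zeta-1)\le1-\theta\zeta$. Put $e_k=\zeta^{-\min(k,\,N-1-k)}$. Then $e_0=e_{N-1}=1$, $|e_k-e_{k-1}|\le(\zeta-1)e_k$, and $e_k\le\zeta^{k-j}e_j$ for $j\le k$. Summation by parts gives
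$$\Big|\sum_{k<N}(1-e_k)(E_{k+1}-E_k)\Big|\le(\zeta-1)\sum_{k<N}e_k|E_k|\le\sum_{j<N}e_jD_j .$$
Summing (14) with weights $1-e_k$ now yields
$$\Delta\ge\sum_{k<N}D_k\ge\frac{ha}{b^2}\sum_{k<N}(1-e_k)U_k .$$
Since $U_k\ge0$ and $\sum_k e_k\le N_0:=2\zeta/(\zeta-1)$, the theorem follows. ∎

Fluctuations of $d_k$ can slow the decrease of $f$, as (13) allows. By (12), they also shrink the certificate, and under (9) the second effect pays for the first. Condition (9) extends beyond the left regime: for any fixed $h<2$, it holds for all sufficiently small $\delta$.

### 2.3 Tightness of the certified rate

Let $\phi_\alpha$ be the Huber function, equal to $x^2/2$ for $|x|\le\alpha$ and to $\alpha|x|-\alpha^2/2$ otherwise.

**Theorem 2.3 (Lower bound for certified rules).** *For all $h>0$ and $N\ge0$,*
$$\sigma_N^{\rm cert}\ge\Big(\frac{1+\delta}{1-\delta}\Big)^2\frac1{Nh(1+\delta)+1/2}.$$

*Proof.* On $\mathbb R$, take $x_0=a+Nh$ and $d_k=1$, so that $B_k=[a,b]$. Let the rule return $(\hat x,U)$. A translate of $\phi_b$ with its minimizer far enough to the left has slope $b$ at $\hat x$ and at all iterates. It is compatible, so $U\ge b^2$. The function $\phi_a$ is also compatible, and it has $\Delta=Nha+a^2/2$. ∎

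Theorems 2.2 and 2.3 prove Theorem 1.1(i). The test $U_k\le\varepsilon^2$ stops within $\frac{(1+\delta)\Delta}{h(1-\delta)^2\varepsilon^2}+O(1)$ iterations, and the leading constant cannot be improved.

### 2.4 Comparison with the usual test

The usual test uses the certificate $b^2\|d_k\|^2$. It attains the same rate only for short steps.

**Theorem 2.4.** *Let $\alpha=\sqrt{c^2-\gamma^2}$. If $\alpha\le a$, the bound of Theorem 2.2 holds with $b^2\|d_k\|^2$ in place of $U_k$. If $\alpha>a$, there are bivariate runs on which*
$$\min_{k\le N}b^2\|d_k\|^2=\Big(1+\frac{(\alpha-a)^2}{\gamma^2-r^2}+o(1)\Big)\frac{1+\delta}{Nh(1-\delta)^2}\,\Delta .$$

*Proof.* If $\alpha\le a$, (13) gives $ha\|d_k\|^2\preceq D_k$, and Step 4 applies.

Otherwise $a<\alpha<c$. We use a Huber function plus a quadratic, as in the one-step example of [2]. Take
$$f(s,s')=\phi_\alpha(s)+\tfrac12s'^2,\qquad x_0=(\alpha+Nh,\ h\nu/2),\qquad d_k=(1,(-1)^k\nu),$$
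where $\nu^2=(r^2-(c-\alpha)^2)/(\gamma^2-r^2)$. Then $g_k=(\alpha,(-1)^kh\nu/2)$, and (4a) holds with equality. Moreover, $\Delta=Nh\alpha+O(1)$ and
$$\frac{a(1+\nu^2)}\alpha=\frac{2a(c-\alpha)}{\gamma^2-r^2}=1+\frac{(\alpha-a)^2}{\gamma^2-r^2}.\qquad∎$$

At $h=\frac3{2(1+\delta)}$, this loss factor is about $1.56$ for $\delta=1/2$, and it tends to $4$ as $\delta\to1$.

## 3 Lower bounds for arbitrary output rules

The example of Theorem 2.3 gives no separation for $\sigma_N^{\rm out}$, because its large gradient and its small gap belong to different functions. We now need both in one function.

Convexity is an obstacle, since $\Delta\ge\langle\nabla f(\hat x),x_0-\hat x\rangle$. The additional gradient must be nearly orthogonal to the total displacement, and it must be built up without violating (4a) at any iterate.

### 3.1 Raising the gradient at a prescribed point

We construct nonsmooth functions and smooth them locally, a standard device in lower bounds [15]. If $F$ is convex and $G$-Lipschitz and has a minimizer, its Moreau envelope
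$$f(x)=\min_y\big\{F(y)+\tfrac12\|x-y\|^2\big\}$$
is convex and $1$-smooth. It satisfies $f\le F$, $\min f=\min F$, and $\nabla f(x)\in\partial F(x-\nabla f(x))$ [16]. In particular, $\nabla f(x)$ is a subgradient of $F$ at a point within distance $G$ of $x$.

In this section $x_0=0$ and $u$ is a unit vector. All $d_k$ lie in a subspace of codimension two containing $u$, and $\langle u,d_k\rangle\ge1$. A *profile* is a convex function $\Phi$ of $\langle u,x\rangle$ alone that has slopes in $[0,b]$ and attains its minimum. Given $\eta\in(0,1]$ and $\Lambda\ge1$, put
$$G=b+\Lambda+1,\qquad A=\Lambda G+1,\qquad R=2G+2A/\eta,$$
$$\Delta_0=\Phi(x_0)-\min\Phi+\eta\max_k\|x_k\|.$$
Call a vector $P$ *admissible at $k$* if $B_k$ contains the ball of radius $\eta$ around $s+P$, for every subgradient $s$ of $\Phi$ at a point within distance $G$ of $x_k$.

**Lemma 3.1.** *Suppose that $0$ is admissible at every $k$.*

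*(a) If $\hat x$ is farther than $R$ from every iterate, some compatible $f$ has $\|\nabla f(\hat x)\|\ge\Lambda$ and $\Delta\le\Delta_0+G+2A$.*

*(b) For $M\ge1$ and $C_0\ge0$, there is $C=C(h,\delta,\eta,\Lambda,M,C_0)$ with the following property. Let $\|\hat x-x_j\|\le R$. Suppose that vectors $p_1,\dots,p_M$ and numbers $\ell_1,\dots,\ell_M\ge1$ satisfy:*

- *$\sum_i\|p_i\|\le\Lambda$;*
- *$|\langle p_i,x_k-x_j\rangle|\le C_0\ell_i$ for all $i$ and $k$;*
- *$P_i=p_1+\dots+p_i$ is admissible at $k$ whenever $|k-j|\le C\ell_i$.*

*Then some compatible $f$ has $\Delta\le\Delta_0+hC+C_0\sum_i\ell_i$ and $\nabla f(\hat x)=s+P_M$, where $s$ is a subgradient of $\Phi$ at a point within distance $R+G$ of $x_j$.*

*Proof.* In both parts, $f$ is the Moreau envelope of a $G$-Lipschitz coercive function $\Phi+\Psi$.

(a) Let $D=\min_k\|\hat x-x_k\|$. Choose a unit vector $e$ orthogonal to $u$, $\hat x$ and all iterates, and set
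$$\Psi(x)=\max\big\{\eta(\|x-\hat x\|-D+G)+A,\ \ \Lambda\langle e,x\rangle,\ \ -A\big\}.$$
Within distance $G$ of an iterate, the first piece is at least $A$ and is the only active one. Its subgradients have norm at most $\eta$, so $f$ is compatible.

Within distance $G$ of $\hat x$, the first piece is at most $-A$, so only the second is active. Hence $\langle\nabla f(\hat x),e\rangle=\Lambda$. The bound on $\Delta$ follows from $\Psi\ge-A$ and $\|x_0-\hat x\|-D\le\max_k\|x_k\|$.

(b) Put $P_0=0$, $\epsilon=\eta/M$, and
$$R'=1+(R+G)(1+\Lambda/\epsilon),\qquad hC=R'+G+(C_0+\Lambda G)/\epsilon.$$
Define
$$\Psi(x)=\max_{0\le i\le M}\Big\{\langle P_i,x-x_j\rangle+\epsilon(M-i)\big(\|x-x_j\|-R'\big)\Big\}.$$
By the choice of $R'$, only piece $M$ is active within distance $R+G$ of $x_j$. This gives the formula for $\nabla f(\hat x)$.

Suppose that piece $i\ge1$ is active at a point $x$ within distance $G$ of $x_k$. Comparing it with piece $i-1$ gives
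$$\epsilon\big(\|x-x_j\|-R'\big)\le\langle p_i,x-x_j\rangle\le C_0\ell_i+\Lambda G .$$
Since $\|x-x_j\|\ge h|k-j|-G$, we get $|k-j|\le C\ell_i$. So $P_i$ is admissible at $k$. The subgradients of piece $i$ lie within $\eta$ of $P_i$, and $B_k$ is convex. Therefore $\partial(\Phi+\Psi)(x)\subset B_k$, and $f$ is compatible.

Finally, piece $0$ gives $\Psi\ge-\eta R'\ge-hC$, while $\Psi(x_0)\le\eta\|x_j\|+C_0\sum_i\ell_i$. ∎

### 3.2 Lower bound from a trajectory with many frequencies

The next record drifts along $u$ while rotating in many orthogonal planes at very different speeds. Near any chosen iterate, the transverse gradient can then be switched on one plane at a time.

**Theorem 3.2 (Lower bound for output rules).** *For every $h>0$ and $\alpha\in(a,b)$,*
$$\liminf_{N\to\infty}Nh\,\sigma_N^{\rm out}\ge\alpha+\frac{4c(\alpha-a)(b-\alpha)}\alpha. \tag{15}$$
*Consequently, the left side is at least $\max\{\frac12,\,1-\sqrt{1-\delta^2}\}\,b^2/a$.*

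*Proof.* **Parameters.** Fix $\nu>0$ with $c\nu^2<(\alpha-a)(b-\alpha)$. This is equivalent to $(\alpha-c)^2+c^2\nu^2<r^2(1+\nu^2)$. Choose $M$ large and then $\eta\in(0,1]$ small, so that
$$\big((\alpha-c)^2+c^2\nu^2(1+10/M)\big)^{1/2}+\eta\le r\sqrt{1+\nu^2}. \tag{16}$$
Set $\Lambda=b+2c\nu\sqrt M$ and $C_0=2\pi ch\nu^2$, and let $C$ be the constant of Lemma 3.1(b). Choose $K\ge\max\{1,C\sqrt M\}$ and put $\ell_i=K^{M-i}$. None of these numbers depends on $N$.

**The record.** In $\mathbb R^{2M+3}$, take mutually orthogonal planes $V_1,\dots,V_M$, all orthogonal to $u$. Define
$$d_k=u+\sum_{i=1}^Mw_{k,i},\qquad w_{k,i}=\frac\nu{\sqrt M}\Big(\cos\frac k{\ell_i},\ \sin\frac k{\ell_i}\Big)\in V_i,$$
and use the profile
$$\Phi(x)=\alpha\max\{\langle u,x-x_N\rangle+R+G+1,\ 0\}. \tag{17}$$
Its gradient is $\alpha u$ within distance $R+G$ of every iterate. Since $\|d_k\|^2=1+\nu^2$, (16) shows that $0$ is admissible at every $k$. Also,
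$$\Delta_0\le Nh\big(\alpha+\eta\sqrt{1+\nu^2}\big)+O(1).$$

**The function.** Let $\hat x$ be the output of a rule on this record. If $\hat x$ is farther than $R$ from all iterates, Lemma 3.1(a) applies, and $\Lambda^2\ge\alpha^2+4c^2\nu^2$.

Otherwise choose $j$ with $\|\hat x-x_j\|\le R$, and put $p_i=2cw_{j,i}$. Then $\sum_i\|p_i\|\le\Lambda$. Summing a geometric series in $V_i$ gives
$$|\langle p_i,x_k-x_j\rangle|\le\frac{2ch\nu^2}{M\sin(1/(2\ell_i))}\le C_0\ell_i .$$
It remains to check admissibility. Vectors $w,w'$ of equal norm satisfy $\|2w-w'\|^2=\|w'\|^2+2\|w-w'\|^2$. Hence
$$\|\alpha u+P_i-cd_k\|^2=(\alpha-c)^2+c^2\nu^2+2c^2\sum_{l\le i}\|w_{j,l}-w_{k,l}\|^2 .$$
Suppose that $|k-j|\le C\ell_i$. Each term with $l<i$ is at most $\nu^2C^2/(MK^2)\le\nu^2/M^2$, and the term $l=i$ is at most $4\nu^2/M$. The sum is thus at most $5\nu^2/M$, and (16) shows that $P_i$ is admissible at $k$. Lemma 3.1(b) now gives $\nabla f(\hat x)=\alpha u+P_M$.

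In both cases, a compatible function has
$$\|\nabla f(\hat x)\|^2\ge\alpha^2+4c^2\nu^2,\qquad\Delta\le Nh\big(\alpha+\eta\sqrt{1+\nu^2}\big)+O(1),$$
where the $O(1)$ term is independent of $N$ and of the rule. Let $N\to\infty$, then $\eta\to0$, then $c\nu^2\uparrow(\alpha-a)(b-\alpha)$. This proves (15).

**Two choices of slope.** Note that $b^2/a=(1+\delta)^3c^2$. For $\alpha=c$, the right side of (15) equals
$$(1+3\delta^2)c^2=\tfrac12\big((1+\delta)^3+(1-\delta)^3\big)c^2\ge\frac{b^2}{2a}.$$
For $\alpha=\sqrt c$, it equals $\sqrt c+8c^2(1-\sqrt{1-\delta^2})$, which is at least $(1-\sqrt{1-\delta^2})\,b^2/a$. ∎

### 3.3 A strict gap at every inexactness level

For small $\delta$, (15) does not exceed the best-iterate constant $b$. A straight trajectory that speeds up near its end covers this case.

**Theorem 3.3 (Strict separation).** *For all $\delta\in(0,1)$ and $h>0$, $\liminf_N Nh\,\sigma_N^{\rm out}>b$. Dimension four suffices.*

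*Proof.* Fix $1<\lambda<\sqrt{b/a}$ and $\alpha'\in(a\lambda,b/\lambda)$. Since $ab>1$, we have $\lambda<b$, and hence $c\lambda(2b-\lambda)>c(2b-1)=b^2$. Choose $p>0$ with $b^2+p^2<c\lambda(2b-\lambda)$. Then choose $\tau\in(0,1)$ with $b^2+p^2>b^2(1-\tau+\tau\lambda)$.

By continuity, any $\alpha\in(\alpha',b)$ close enough to $b$ satisfies $\alpha^2+p^2<c\lambda(2\alpha-\lambda)$, together with
$$A_1:=\frac{\alpha^2+p^2}{\alpha(1-\tau+\tau\lambda)}>b,\qquad A_2:=\frac{\alpha^2}{\alpha(1-\tau)+\alpha'\lambda\tau}>b .$$

Let $u,u'\in\mathbb R^4$ be orthonormal, and put $k_0=\lfloor(1-\tau)N\rfloor$. Take $d_k=u$ for $k<k_0$ and $d_k=\lambda u$ for $k\ge k_0$. The vector $\alpha u$ is interior to every $B_k$. By (4b), $\alpha u+pu'$ is interior to $B_k$ for $k\ge k_0$. Take $\eta$ smaller than these margins and $\Lambda=b+p$. Let $C$ be the constant of Lemma 3.1(b) for $M=1$ and $C_0=0$.

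*Case 1: the output is within distance $R$ of some $x_j$ with $j<k_0+C$.* Use the profile that, in the direction of travel, has slope $\alpha$ until distance $R+G+1$ past $x_{k_0+\lceil C\rceil}$. It then has slope $\alpha'$ until distance $R+G+1$ past $x_N$, and is constant afterwards.

Its Moreau envelope has gradient $\alpha u$ at $\hat x$ and at $x_k$ for $k<k_0$. At later iterates its slope lies in $[\alpha',\alpha]\subset(a\lambda,b\lambda)$. It is therefore compatible, and $Nh\|\nabla f(\hat x)\|^2/\Delta\ge A_2-o(1)$.

*Case 2: all other outputs.* Use the profile (17). If $\hat x$ is farther than $R$ from every iterate, apply Lemma 3.1(a). Otherwise $\hat x$ is within distance $R$ of some $x_j$ with $j\ge k_0+C$, and Lemma 3.1(b) applies with $p_1=pu'$ and $\ell_1=1$. Either way,
$$\|\nabla f(\hat x)\|^2\ge\alpha^2+p^2,\qquad\Delta\le Nh\big(\alpha(1-\tau+\tau\lambda)+\eta\lambda\big)+O(1).$$

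Letting $N\to\infty$ and then $\eta\to0$ gives the lower bound $\min\{A_1,A_2\}>b$. ∎

## 4 Conclusion

Relative errors affect both the progress of gradient descent and the ability to recognize that progress. In the left regime, certification costs asymptotically exactly the factor $\frac{1+\delta}{1-\delta}$ over the best-iterate rate. Dropping the certificate saves at most a factor of two and never restores that rate. Random selection restores it in expectation, and exact function values restore it with a certificate.

Three questions remain open. We have not determined the exact constant in $\sigma_N^{\rm out}$ for fixed $\delta$. The exact certified rate is unknown for stepsizes that violate (9), although all our lower bounds on $\sigma_N^{\rm out}$ and $\sigma_N^{\rm cert}$ apply there. Finally, the lower bounds concern the record of (1), and it would be useful to know how many additional inexact queries, placed off the trajectory, suffice to identify a good point.
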